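# A Short Proof of the Characterization of Zero Trace Stealthy Attacks in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we revisit the theorem of Liu *et al.* on zero trace stealthy (ZTS) attacks against a DC microgrid (DCmG) monitored by unknown input observers (UIOs). For a detector with nonzero decoupling matrix, it states that a differentiable attack is ZTS exactly when it is the response of the monitored unit, from rest, to a nontrivial fake unknown input. First, we obtain both implications from one substitution into the observer equation. The same substitution describes all locally integrable ZTS attacks, including the nonsmooth ones that the original paper left open. Then, for constant fake inputs and stable units, and in the noise-free unit-gain model of the original analysis, we derive the attack impact without eigenvector expansions. Finally, in the same setting, with matching network Laplacians and fixed, uncorrupted estimators, we recover the detection condition before compensation and the average voltage reached when every unit compensates.

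**Index Terms**—DC microgrid; false data injection attack; unknown input observer; zero trace stealthy attack.

## I. Introduction

A DC microgrid (DCmG) connects distributed generation units (DGUs) and their loads by power lines. In each DGU, a primary controller regulates the voltage at the point of common coupling (PCC). A secondary consensus layer shifts the voltage references to balance the voltages and share the load current [2]. This layer relies on communicated measurements, which exposes it to false data injection (FDI) attacks.

Several detectors have been designed for such attacks. Sahoo *et al.* [3] treated balanced injections in cooperative DCmGs. Gallo *et al.* [4] monitored each link with an unknown input observer (UIO) [5] and described covert attacks that evade it. Liu *et al.* [1] then determined which differentiable attacks leave the UIO residual unchanged, and called them zero trace stealthy (ZTS). Their impact analysis and countermeasure both rest on this characterization, [1, Theorem 1]. Its proof has two separate halves. Sufficiency uses the Laplace transform of the noisy plant output and the decoupling property of UIOs, while necessity differentiates a convolution formula for the residual. The impact is then computed in the eigenbases of two matrices, and the defective and resonant cases are left to the reader.

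Our tools come from observer and consensus theory. Luenberger [6] showed that an observer reproduces a linear image of the plant state when a certain matrix equation holds and the initial values match. We read his argument as an equivalence and apply it to the attack signal. The two matrix identities that we need already occur in the necessity half of [1]. The closest later work that we know is [7, eq. (23)], where a discrete-time recursion between the residual and the injection is used to reconstruct attacks. For the impact, we use the conservation of the average secondary input, proved without attacks in [2, Proposition 6].

This paper makes three contributions.

1. We prove [1, Theorem 1] by one chain of equivalences, with no Laplace transform, decoupling theorem, or convolution formula. As in [1], the decoupling matrix must be nonzero. The argument extends to locally integrable attacks, addressing the case deferred in [1, Remark 4].
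2. For constant fake inputs, in the reduced model of [1], we prove [1, Theorems 2 and 3] together. The proof covers all Hurwitz DGU matrices without case distinctions.
3. In the same setting, with equal Laplacians and fixed, uncorrupted estimators, we derive the conclusions of [1, Theorems 4 and 5]. Detection is analyzed before compensation, and mitigation with all compensators on.

Section II sets up the model. Section III proves the characterization and states the attack impact. Section IV treats the countermeasure, Section V checks the formulas against reported simulations, and Section VI concludes.

***Notation:*** $\mathbf 1$ is the all-ones vector, $l_i$ is the $i$-th unit vector of $\mathbb R^N$, and $k=[0,1,0]^{\rm T}$. The mean of the entries of a vector $v$ is $\langle v\rangle$, and $\partial=d/dt$.

## II. System Model and Problem Formulation

### A. Network Model

There are $N\ge2$ DGUs. The electrical and communication networks are connected undirected graphs with positive weights. Their Laplacians $M$ and $L$ are therefore symmetric, with kernel spanned by $\mathbf 1$. The communication weights are $a_{ij}^c$, and $\mathcal N_i^c$ is the set of communication neighbors of DGU $i$.

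### B. DGU Dynamics

The state $x_j\in\mathbb R^3$ of DGU $j$ consists of the PCC voltage $V_j$, the output current $I_{tj}$, and the integrated voltage error. With the primary loop closed,

$$
\dot x_j=A_jx_j+E_jd_j+\omega_j,\qquad y_j=x_j+\rho_j,\qquad
E_j=\begin{bmatrix}1/C_{tj}&0\\0&0\\0&1\end{bmatrix}. \tag{1}
$$

Here $d_j$ is the input unknown to the neighbors, $C_{tj}>0$ is a capacitance, and $\omega_j,\rho_j$ collect the noise. The matrices $A_j,E_j$ are written $A_{kj},\bar E_j$ in [1]. The secondary input obeys

$$
\dot\psi_i=-k_I\sum_{j\in\mathcal N_i^c}a_{ij}^c\,k^{\rm T}\Big(\frac{y_i}{I_{ti}^s}-\frac{y_{ij}^c}{I_{tj}^s}\Big), \tag{2}
$$

where $k_I>0$, the $I_{ti}^s>0$ are rated currents, and $y_{ij}^c$ is the copy of $y_j$ received by DGU $i$.

Let $v=[V_1,\dots,V_N]^{\rm T}$, and let $V_{ref}$ be the common nominal voltage. *Voltage balancing* means that $\langle v(t)\rangle\to V_{ref}$. *Current sharing* means that the ratios $I_{ti}(t)/I_{ti}^s$ converge to a common limit.

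### C. Attack Model

An FDI attack on the link $(i,j)$, launched at time $T_a$, has the form

$$
y_{ij}^c=y_j+\phi_{ij},\qquad \phi_{ij}(t)=0\quad\text{for }t<T_a. \tag{3}
$$

Regularity conditions on $\phi_{ij}$ refer to the interval $[T_a,\infty)$.

### D. UIO-based Detector

We fix one link and drop its indices until Section III-B. The receiving DGU runs the observer

$$
\dot z=Fz+\hat Ky^c,\qquad \hat x=z+Hy^c,\qquad r=y^c-\hat x=Ty^c-z, \tag{4}
$$

with parameters

$$
H=\begin{bmatrix}1&h_{12}&0\\0&h_{22}&0\\0&h_{32}&1\end{bmatrix},\quad
T=I-H,\quad F=TA-K_1,\quad \hat K=K_1+FH. \tag{5}
$$

The gain $K_1$ is chosen to make $F$ Hurwitz, a property that we do not need. The decoupling matrix is $T=\theta k^{\rm T}$, where $\theta=[-h_{12},\,1-h_{22},\,-h_{32}]^{\rm T}$.

**Assumption 1:** $T\neq0$.

Since $FT+\hat K=F(T+H)+K_1=F+K_1$, and since $\operatorname{range}E$ consists of the vectors with zero second entry, we have

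$$
FT+\hat K=TA,\qquad \ker T=\operatorname{range}E. \tag{6}
$$

The component $r^a$ of the residual due to the attack is the response of (4) to $\phi$. It is zero before $T_a$. From $T_a$ on, it equals $r^a=T\phi-z^a$, where

$$
\dot z^a=Fz^a+\hat K\phi,\qquad z^a(T_a)=-H\phi(T_a). \tag{7}
$$

The initial value says that the estimate $\hat x$ has not yet been affected at $T_a$. This is the convention of [1], whose formula (11) for $r^a$ is (7) solved by variation of constants.

**Remark 1:** Assumption 1 is used in [1] in the form $\operatorname{rank}T+\operatorname{rank}E=3$, and it cannot be dropped. If $T=0$, then $\hat K=0$, and every attack with $\phi(T_a)=0$ has $r^a\equiv0$.

### E. Problems of Interest

**Definition 1 (ZTS Attack [1]):** The attack (3) is ZTS if $\phi\not\equiv0$ and $r^a\equiv0$.

We seek short answers to the three questions of [1]: which attacks are ZTS **(P1)**, what they do to the DCmG **(P2)**, and what the countermeasure achieves against them **(P3)**.

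## III. ZTS Attack and the Impact Analysis

### A. ZTS Attack

An attack is invisible precisely when $z^a=T\phi$. To decide whether this happens, we substitute $T\phi$ into (7).

**Theorem 1 ([1, Theorem 1]):** Under Assumption 1, a differentiable attack $\phi$ is ZTS if and only if

$$
\dot\phi(t)=A\phi(t)+Ed^a(t)\quad(t\ge T_a),\qquad \phi(T_a)=0, \tag{8}
$$

for some function $d^a$ with $Ed^a\not\equiv0$.

**Proof:** The linear initial value problem (7) has exactly one solution. Hence

$$
\begin{aligned}
r^a\equiv0
&\iff T\phi\text{ solves (7)}\\
&\iff T\dot\phi=(FT+\hat K)\phi\ \text{ and }\ (T+H)\phi(T_a)=0\\
&\iff \dot\phi(t)-A\phi(t)\in\operatorname{range}E\text{ for all }t\ge T_a,\ \text{ and }\ \phi(T_a)=0,
\end{aligned}
$$

where the last step uses (6) and $T+H=I$. The last line is (8). A solution of (8) starts at zero, so it vanishes identically if and only if $Ed^a$ does. ∎

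The first equivalence makes no use of the derivative of $\phi$, so the argument also applies to nonsmooth attacks.

**Corollary 1:** Under Assumption 1, a locally integrable attack $\phi\not\equiv0$ is ZTS if and only if

$$
\phi(T_a)=0,\qquad k^{\rm T}\phi(t)=\int_{T_a}^tk^{\rm T}A\phi(\tau)\,d\tau\quad\text{for all }t\ge T_a. \tag{9}
$$

**Proof:** Read (7) as an integral equation. Every locally integrable solution is continuous, so the solution is still unique. By (6), $T\phi$ is that solution if and only if

$$
T\phi(t)+H\phi(T_a)=\int_{T_a}^tTA\phi(\tau)\,d\tau\quad\text{for all }t\ge T_a.
$$

At $t=T_a$ this says that $\phi(T_a)=0$. Given this, it is the second equation of (9) multiplied by the nonzero vector $\theta$. ∎

Thus the voltage and integrator entries of the attack may be any locally integrable functions vanishing at $T_a$, with jumps allowed. The scalar linear equation in (9) then determines the current entry.

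**Remark 2:** One may prefer to initialize (7) by $z^a(T_a)=0$. The same substitution applies, and the condition $\phi(T_a)=0$ for a vanishing residual becomes $k^{\rm T}\phi(T_a)=0$. The two conventions agree on attacks that start at zero.

### B. Attack Impact Analysis

Let $\tilde{\mathcal E}$ be the set of attacked links, taken as ordered pairs. The next two assumptions describe the setting of [1, Section III-B and Appendix A].

**Assumption 2:** Noise is neglected and the primary loops are unit gains. Thus $v=V_{ref}\mathbf 1+\psi$, and the vector of output currents is $i_t=Mv+i_l$, with constant loads $i_l$. Moreover $\langle\psi(0)\rangle=0$, so that the attack-free DCmG is voltage balanced.

**Assumption 3:** Each $A_j$ is Hurwitz. Each link $(i,j)\in\tilde{\mathcal E}$ carries an attack (8), launched at $T_a$, with a constant fake input $d_{ij}^a$.

Put $D=\operatorname{diag}(1/I_{ti}^s)$ and $\kappa_{ij}=k_Ia_{ij}^c/I_{tj}^s$. Then (2) and (3) give

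$$
\dot\psi=-k_ILDi_t+f,\qquad f(t)=\sum_{(i,j)\in\tilde{\mathcal E}}\kappa_{ij}\,k^{\rm T}\phi_{ij}(t)\,l_i. \tag{10}
$$

Let $\psi_a$ be the difference between $\psi$ and its attack-free trajectory. Define the vector $p$ and the scalar $q$ by

$$
p=-\sum_{(i,j)\in\tilde{\mathcal E}}\kappa_{ij}\big(k^{\rm T}A_j^{-1}E_jd_{ij}^a\big)l_i,\qquad
q=-\frac1N\sum_{(i,j)\in\tilde{\mathcal E}}\kappa_{ij}\,k^{\rm T}A_j^{-2}E_jd_{ij}^a. \tag{11}
$$

**Theorem 2:** Under Assumptions 2 and 3, as $t\to\infty$,

$$
\langle v(t)\rangle-V_{ref}=\langle\psi_a(t)\rangle=\langle p\rangle(t-T_a)+q+o(1), \tag{12}
$$

and current sharing is possible only if all entries of $p$ are equal. In particular:

a) A single attack with $k^{\rm T}A_j^{-1}E_jd_{ij}^a\ne0$ destroys both voltage balancing and current sharing.

b) Cooperative attacks, meaning those with $\langle p\rangle=0$, give $\langle\psi_a(t)\rangle\to q$. They destroy voltage balancing if $q\ne0$, and current sharing if $p\ne0$.

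**Proof:** See Appendix A. ∎

**Remark 3:** Formula (12) with part a) is [1, Theorem 2], where the asymptote is written $\langle\psi_a(\infty)\rangle$. Part b) is [1, Theorem 3]. The hypothesis $L=M$ of those theorems is not needed, because our proof does not use the spectrum of $LDM$.

## IV. The Distributed Countermeasure

This section applies Theorem 2 to the countermeasure of [1].

### A. The DAC Estimator

Each DGU estimates $\langle v\rangle$ with a dynamic average consensus (DAC) filter [8]. The estimates $\hat v=[\hat V_1,\dots,\hat V_N]^{\rm T}$ satisfy

$$
\hat v=h(s)(v-\gamma L_d\eta),\quad \eta=g(s)\gamma L_d\hat v,\qquad
h(s)=\frac{2as+a^2}{(s+a)^2},\quad g(s)=\frac{s+a}{s^2}. \tag{13}
$$

Here $a,\gamma>0$, and $L_d$ is a Laplacian of the communication graph with positive weights. All DGUs use the same minimal realizations of $h$ and $g$, with arbitrary initial states. As in the corresponding proofs of [1], we assume the following.

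**Assumption 4:** $L=M$, the estimator parameters are fixed, and the data exchanged by the estimators are not corrupted.

### B. Attack Detection Phase

Let $e_i=V_{ref}-\hat V_i$, and fix a window length $T_w>0$. DGU $i$ raises an alarm when the indicator $\delta_i(t)=\int_{t-T_w}^t|e_i(\tau)|\,d\tau$ exceeds a threshold $\bar\delta_i$.

**Theorem 3 (cf. [1, Theorem 4]):** Let Assumptions 2–4 hold, with no compensation applied. If the possibly infinite limit of $|\langle\psi_a(t)\rangle|$ exceeds $\bar\delta_i/T_w$, then DGU $i$ raises an alarm in finite time.

**Proof:** See Appendix B. ∎

### C. Impact Mitigation Phase

After an alarm at time $T_i$, DGU $i$ adds a compensation $c_i$ to its voltage reference. Equation (10) remains in force, and the voltage relation in Assumption 2 becomes

$$
v=V_{ref}\mathbf 1+\psi+c,\qquad c_i(t)=k_{cp}e_i(t)+k_{ci}\int_{T_i}^te_i(\tau)\,d\tau. \tag{14}
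$$

**Theorem 4 (cf. [1, Theorem 5]):** Let Assumptions 2–4 hold, and suppose that from some time on every DGU applies (14). Then, for all gains $k_{cp},k_{ci}>0$,

$$
\langle v(t)\rangle\to V_{ref}+\langle p\rangle/k_{ci}. \tag{15}
$$

**Proof:** See Appendix C. ∎

## V. Comparison with Reported Simulations

The formulas can be evaluated by hand for the example of [1, Section V], where $N=8$, $k_I=5$ and $k_{ci}=20$. The first and third rows of $A_j$ come from the capacitor and integrator equations, and have the forms $[*,\,1/C_{tj},\,0]$ and $[-1,0,0]$. A fake input $[\alpha,0]^{\rm T}$ therefore yields $k^{\rm T}\phi(t)\to-\alpha$.

Attack set I has $\alpha=2$ on the link $(8,3)$, with $\kappa_{83}=25/18$. Thus $\langle p\rangle=-25/72$ V/s, and (15) gives a deviation of magnitude about $0.0174$ V. The reported value is $0.017$ V.

Attack set II has $\alpha=2$ on $(2,1)$ and $\alpha=-2.8$ on $(3,2)$, with $\kappa_{21}=5$ and $\kappa_{32}=25/7$. Thus $p=10(l_3-l_2)$. The average voltage settles, current sharing fails, and compensation removes the voltage deviation, all as reported.

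## VI. Conclusion

In this paper, we showed that the characterization of ZTS attacks follows from uniqueness of solutions of the observer equation, and that it extends in integral form to locally integrable attacks. In the unit-gain model with constant fake inputs, the impact formulas follow from averaging and one integration. Our mitigation result concerns only the average voltage, and we make no claim about the stability of the individual voltages under compensation.

## Appendix

We use two textbook facts. A Hurwitz linear system with a convergent input converges to the equilibrium for the limiting input. By Routh's criterion, a cubic $s^3+b_2s^2+b_1s+b_0$ with positive coefficients is Hurwitz if $b_2b_1>b_0$.

### A. Proof of Theorem 2

Since $\mathbf 1^{\rm T}L=0$, averaging (10) gives $\partial\langle\psi\rangle=\langle f\rangle$. The attack-free average therefore stays at zero, and

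$$
\langle v(t)\rangle-V_{ref}=\langle\psi_a(t)\rangle=\int_{T_a}^t\langle f(\tau)\rangle\,d\tau .
$$

Integrating (8) on each attacked link gives

$$
\int_{T_a}^t\phi_{ij}(\tau)\,d\tau=A_j^{-1}\phi_{ij}(t)-A_j^{-1}E_jd_{ij}^a\,(t-T_a).
$$

As $A_j$ is Hurwitz, $\phi_{ij}(t)\to-A_j^{-1}E_jd_{ij}^a$. This proves (12) and shows that $f\to p$.

If current sharing holds, then $i_t$ converges and $LDi_t\to0$. By (10), $\partial i_t=M\dot\psi\to Mp$. The derivative of a convergent function cannot have a nonzero limit, so $Mp=0$ and the entries of $p$ are equal.

In case a), $p$ has exactly one nonzero entry. Hence $\langle p\rangle\ne0$, and the entries of $p$ are not all equal because $N\ge2$. In case b), equal entries with mean zero would force $p=0$. The assertions on voltage balancing follow from (12). ∎

### B. Proof of Theorem 3

Averaging (13) gives, for $t>T_a$,

$$
(\partial+a)^2\langle\hat v\rangle=(2a\partial+a^2)\langle v\rangle. \tag{16}
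$$

Hence $(\partial+a)^2\langle v-\hat v\rangle=\partial^2\langle v\rangle=\langle\dot f\rangle$. Every derivative of $f$ tends to zero, because $\dot\phi_{ij}=e^{A_j(t-T_a)}E_jd_{ij}^a$. Thus $\langle v-\hat v\rangle\to0$.

Next, $\dot v=-k_ILDLv-k_ILDi_l+f$. The symmetric matrix $LDL$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$, so the projection of $v$ onto $\mathbf 1^\perp$ converges.

Let $w\perp\mathbf 1$ be an eigenvector of $L_d$ with eigenvalue $\lambda>0$, and put $\mu=\gamma^2\lambda^2$. By (13), $w^{\rm T}\hat v$ is the output of a fourth-order system with the convergent input $w^{\rm T}v$ and the transfer function

$$
\frac{h}{1+\mu hg}=\frac{s^2(2as+a^2)}{(s+a)(s^3+as^2+2a\mu s+a^2\mu)} .
$$

The denominator is the characteristic polynomial of this system, and it is Hurwitz since $2a^2\mu>a^2\mu$. The gain at $s=0$ is zero, so $w^{\rm T}\hat v\to0$. Such vectors $w$ span $\mathbf 1^\perp$, and therefore $\hat V_i-\langle\hat v\rangle\to0$.

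Altogether $e_i=-\langle\psi_a\rangle+o(1)$, so $\delta_i(t)\to T_w\lim|\langle\psi_a\rangle|>\bar\delta_i$. ∎

### C. Proof of Theorem 4

Consider times after $T_a$ and after the last activation. Put $u=\langle v\rangle-V_{ref}$ and $\varepsilon=V_{ref}-\langle\hat v\rangle$. Averaging (10) and (14), and rewriting (16), which depends only on (13), we obtain

$$
\partial u=\langle f\rangle+(k_{cp}\partial+k_{ci})\varepsilon,\qquad
(\partial+a)^2\varepsilon=-(2a\partial+a^2)u .
$$

Eliminating $\varepsilon$ gives $\chi(\partial)u=(\partial+a)^2\langle f\rangle$, where

$$
\chi(s)=s^3+2a(1+k_{cp})s^2+\big(a^2(1+k_{cp})+2ak_{ci}\big)s+a^2k_{ci}.
$$

The product of the two middle coefficients exceeds $4a^2k_{ci}$, so $\chi$ is Hurwitz. Since $f\to p$ and its derivatives tend to zero, the input $(\partial+a)^2\langle f\rangle$ tends to $a^2\langle p\rangle$. Hence $u\to a^2\langle p\rangle/\chi(0)=\langle p\rangle/k_{ci}$. ∎
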